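# REHEARSE: WHAT A FEW GRAM ACTIONS CAN CERTIFY, A FEW MORE CAN FIND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One Gram-vector product determines the optimal value of multiple gradient descent (MGDA), provided it is taken at the optimal weighting. This looks circular, since choosing the product requires the answer. We ask whether the mere existence of such short certificates makes a quantity cheap to compute. It does, for every monotone homogeneous functional of the Gram. If each Gram has a certificate of $k$ products, then one deterministic policy, Rehearse, reaches relative accuracy $\epsilon$ at condition number $\kappa$ with $O(k^2\sqrt\kappa\log(1/\epsilon))$ products. The bound is independent of the number of tasks and assumes no convexity. It is optimal among deterministic policies, simultaneously in $k$, $\kappa$ and $\epsilon$. Approximate certificates suffice, which characterizes the functionals of this kind that have dimension-free deterministic algorithms. The case $k=1$ is rigid: the functional must be MGDA's, with the simplex replaced by a convex set. Without monotonicity, two products can certify a value that takes about half the Gram to find.

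## 1 INTRODUCTION

Many multitask methods see the task gradients $G=[g_1,\dots,g_M]$ only through their Gram matrix $K=G^\top G$. MGDA (Désidéri, 2012) computes

$$q^\star(K)=\min_{\lambda\in\Delta_M}\lambda^\top K\lambda \tag{1}$$

over the simplex $\Delta_M$. When $K$ is too expensive to form, it can be probed by *Gram actions* $v\mapsto Kv$.

ParetoTrace (Anonymous, 2026) finds the range of $q^\star$ left open by a set of actions. Its Proposition 2 observes that a single action at the minimizer collapses that range. The authors treat this as a degeneracy of policies that already know the instance.

Yet most functionals lack the property. Knowing $K$ does not help one certify its trace, which takes all $M$ actions. Having short certificates at *every* Gram is therefore a real constraint. Which functionals meet it, and can their certificates be found without knowing the Gram?

**Contributions.**

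- **Short certificates can be found.** For a monotone homogeneous functional, certificates of size $k$ yield an algorithm with $O(k^2\sqrt\kappa\log(1/\epsilon))$ actions (Theorem 2). Dimension-free certificates and dimension-free deterministic algorithms are equivalent (Corollary 1).
- **The rate is optimal.** The three factors multiply, and no deterministic policy saves more than a constant (Theorem 4). Monotonicity cannot be dropped (Proposition 1).
- **One action forces convexity.** Among these functionals, one action certifies exactly the minimum-norm values of convex sets (Theorem 1).
- **Weighting rules need no objective.** Every scale-free common-descent rule determined by its own action is computable at an accelerated rate (Theorem 3).

Table 1: Certifying against finding. The last row has $\kappa=3$.

| Target | Actions to certify | Actions to find, deterministically |
|---|---|---|
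| Minimum norm over a convex set | $1$ | $O(\sqrt\kappa\log(1/\epsilon))$, classical |
| **Any monotone value** | $k$ | $\Theta(k^2\sqrt\kappa\log(1/\epsilon))$ in the worst case |
| **Any self-certifying rule** | $1$ | $O(\sqrt\kappa\log(\kappa/\epsilon))$ |
| A nonmonotone functional | $2$ | at least $M/2-1$ |

## 2 BACKGROUND

Write $A[z]=z^\top Az$. A *sketch* of $K$ is its action on a subspace $\mathcal S=\operatorname{range}(\Omega)$. A matrix is *compatible* if it acts on $\mathcal S$ as $K$ does. Let $\Pi$ project orthogonally onto $\mathcal S^\perp$. For $A\succeq0$, the shorted completion $A_{\mathcal S}=A\Omega(\Omega^\top A\Omega)^\dagger\Omega^\top A$ satisfies

$$(A-A_{\mathcal S})[z]=\min_{x\in\mathcal S}A[z-x]. \tag{2}$$

It depends only on the sketch of $A$, agrees with $A$ on $\mathcal S$, and obeys $0\preceq A_{\mathcal S}\preceq A$ (Anderson & Trapp, 1975).

We write $K\in[\mu,\nu]$ for $\mu I\preceq K\preceq\nu I$. Applying these facts to $K-\mu I$ and $\nu I-K$ shows that the least and greatest compatible matrices in $[\mu,\nu]$ are

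$$K^-=\mu I+(K-\mu I)_{\mathcal S},\qquad K^+=\nu I-(\nu I-K)_{\mathcal S}. \tag{3}$$

A *monotone value* is a function $f>0$ on positive definite matrices such that $f(cK)=cf(K)$ for $c>0$, and $f(K)\le f(H)$ whenever $K\preceq H$. Examples are $q^\star$, the trace, each eigenvalue and $\det^{1/M}$. The sketch confines such an $f$ to exactly $[f(K^-),f(K^+)]$.

We call $\mathcal S$ an *$\alpha$-certificate* for $K$ on $[\mu,\nu]$ if $f(K^+)\le\alpha f(K^-)$. Two costs result.

- $C_f(\kappa,\alpha)$ is the least $k$ such that every $K\in[1,\kappa]$ *has* an $\alpha$-certificate on $[1,\kappa]$ of dimension at most $k$.
- $D_f(\kappa,\alpha)$ is the least number of actions with which one deterministic adaptive policy *reaches* such a certificate for every $K\in[1,\kappa]$.

A deterministic policy cannot distinguish $K^-$ from $K^+$. So $D_f$ is also the cost of returning a number $\ell$ with $\ell\le f(K)\le\alpha\ell$. Clearly $C_f\le D_f\le M$, and rescaling the spectral interval changes neither cost.

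Finally, $f$ is *$k$-certifiable* if every $K\succ0$ has a sketch of dimension at most $k$ such that $f$ is constant on all compatible positive definite matrices. This notion uses no spectral bounds, as in ParetoTrace. It implies $C_f(\kappa,1)\le k$ for every $\kappa$.

## 3 RELATED WORK

**Determined functionals.** ParetoTrace is the closest work. It fixes a sketch and characterizes the linear functionals that the sketch determines. We allow nonlinear functionals, let the sketch depend on the Gram, and price the search for it.

**Matrix-vector complexity.** Known sharp rates concern particular problems. They include linear systems (Braverman et al., 2020; Dereziński et al., 2026; Shamir, 2026) and matrix games (Karmarkar et al., 2026). Accelerated gradient methods give the $\sqrt\kappa$ rate over a convex set (Nesterov, 2004), so we claim no speedup for Equation (1) itself. For a general value with short certificates, we know of no earlier bound below $M$.

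**Certificates for Boolean functions.** Decision-tree depth is at most the square of certificate complexity (Blum & Impagliazzo, 1987; Tardos, 1989), and an AND of ORs attains the square (Buhrman & de Wolf, 2002). We borrow that example, and the strategy of querying a certificate of some consistent input. The Boolean proof does not transfer, because it needs opposing certificates to share a variable. Opposing subspaces generally meet only at zero.

**What is classical here.** Equation (3) gives the extremal extensions of Krein (1947). Up to a shift, our model Gram is a multi-secant BFGS update of a scaled identity (Schnabel, 1983). It also appears in ParetoTrace's Proposition 4. A geometric mean of the spectral bounds tunes Douglas–Rachford splitting (Giselsson & Boyd, 2017), which uses linear solves where we use products. Determinant potentials are standard in quasi-Newton analysis (Byrd & Nocedal, 1989), and resisting oracles go back to Nemirovski & Yudin (1983).

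## 4 WHAT A FEW ACTIONS CAN CERTIFY

### 4.1 One action certifies only minimum norms

**Theorem 1** (Rigidity)**.** *A monotone value $f$ is $1$-certifiable if and only if there is a nonempty closed convex set $\mathcal X\subset\mathbb R^M\setminus\{0\}$ with*

$$f(K)=\min_{x\in\mathcal X}x^\top Kx\qquad\text{for all }K\succ0.$$

The proof is in Appendix A.1. The simplex gives MGDA. The set $\{x>0:\prod_ix_i\ge1\}$ gives the direction of Nash-MTL (Navon et al., 2022).

### 4.2 More actions reach nonconvex problems

Convexity ends at $k=2$, with $\min\{K_{11},K_{22}\}$. For a richer example, let $Q$ be a known symmetric matrix with exactly $k\ge1$ positive eigenvalues, and put

$$f(K)=\min\{K[x]:Q[x]\ge1\}.$$

Let $\mathcal S$ be spanned by the eigenvectors of $K^{-1}Q$ with positive eigenvalues, the largest being $\theta$. Then $Q\preceq\theta K_{\mathcal S}$, so every compatible Gram has value at least $1/\theta$. The top eigenvector lies in $\mathcal S$ and attains this value. Hence $f$ is $k$-certifiable.

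Sums, minima and maxima of certifiable values are also certifiable. The next section handles all such values without using a formula for any of them.

## 5 REHEARSE

Algorithm 1 completes the sketch to a model Gram and works out how it would certify the model. It then asks those same questions of the true Gram.

**Algorithm 1** Rehearse. Inputs: a monotone value $f$, actions of $K\in[1,\kappa]$, tolerances $\alpha,\epsilon$.

1. $\mathcal S\leftarrow\{0\}$
2. **while** $f(K^+)>\alpha^3(1+\epsilon)^2f(K^-)$, with $K^\pm$ taken on $[1,\kappa]$, **do**
3. &emsp; $H\leftarrow\frac12I+(K-\frac12I)_{\mathcal S}+\sqrt{\kappa/2}\;\Pi$
4. &emsp; $\mathcal T\leftarrow$ a smallest $\alpha$-certificate for $H$ on $[\frac12,8\kappa]$ &emsp; ▷ $H$ is known, so no action is spent
5. &emsp; query $K$ on a basis of $\mathcal T$, and set $\mathcal S\leftarrow\mathcal S+\mathcal T$
6. **return** $[f(K^-),f(K^+)]$

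**Theorem 2** (Certificates can be found)**.** *Let $f$ be a monotone value, $\kappa,\alpha\ge1$, $0<\epsilon\le1$ and $k=C_f(16\kappa,\alpha)$. Algorithm 1 achieves*

$$D_f\big(\kappa,\ \alpha^3(1+\epsilon)^2\big)\ \le\ 13\,k^2\sqrt\kappa\,\log(1+1/\epsilon). \tag{4}$$

*In particular, Equation (4) holds with $\alpha=1$ for every $k$-certifiable monotone value.*

The proof is in Appendices A.2 and A.3.

**A wrong model points at the true certificate.** Suppose the model and the true Gram have different values. Monotonicity then forces their certificates to correlate in the unobserved subspace. Querying one removes a fraction of the other's unobserved part. That part has at most $k$ dimensions, so a $k\times k$ determinant bounds the number of wrong models.

**Acceleration needs no momentum.** Fill the unobserved block with $\gamma\Pi$. A model whose value is too low makes progress at a rate of order $\gamma/\kappa$. One whose value is too high makes progress at a rate of order $1/\gamma$. Line 3 balances the two.

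**Corollary 1** (Dimension-free values)**.** *For a family $(f_M)$ of monotone values, $\sup_MD_{f_M}(\kappa,\alpha)$ is finite for all $\kappa,\alpha>1$ if and only if $\sup_MC_{f_M}(\kappa,\alpha)$ is finite for all $\kappa,\alpha>1$.*

This follows from Equation (4) and $C_f\le D_f$.

**From values to directions.** Call a rule $K\mapsto\lambda(K)\in\Delta_M$ on positive definite Grams *self-certifying* if:

1. it is scale-free, $\lambda(cK)=\lambda(K)$ for $c>0$;
2. it descends on every task, $K\lambda(K)>0$ entrywise;
3. its own action determines it, so $H\lambda(K)=K\lambda(K)$ implies $\lambda(H)=\lambda(K)$.

MGDA qualifies. So do Nash-MTL and FairGrad (Ban & Ji, 2024) after normalization. The definition asks for neither continuity nor an objective.

**Theorem 3** (Self-certifying rules)**.** *Let $\lambda$ be self-certifying and $K=G^\top G\in[1,\kappa]$. Starting from $\mathcal S_0=\{0\}$, put $H_t=K_{\mathcal S_t}+\sqrt\kappa\,\Pi_t$ and add the query $\lambda(H_t)$ to the span. The angle $\vartheta_t$ between $G\lambda(H_t)$ and $G\lambda(K)$ is acute, and*

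$$\tan\vartheta_t\le\kappa^{3/2}\exp\!\big(-t/(16\sqrt\kappa)\big).$$

The proof is in Appendix A.4.

## 6 LOWER BOUNDS

### 6.1 Do the three factors multiply?

One query can mix many subproblems, so their costs might be shared. In the worst case they cannot be.

**Theorem 4** (Optimality)**.** *There are absolute constants $c,c'>0$ with the following property. For every integer $k\ge1$, $\kappa\ge9$, $0<\epsilon\le2^{-22}$ and $M\ge c'k^2\sqrt\kappa\log(1/\epsilon)$, some $k$-certifiable monotone value has*

$$D_f(\kappa,1+\epsilon)\ \ge\ c\,k^2\sqrt\kappa\,\log(1/\epsilon).$$

The hard value arranges the first $p^2$ tasks in a square grid and takes

$$f(K)=\min_{i\le p}\ \max_{j\le p}\ q_{(i,j)}(K),\qquad q_b(K)=\min_{x_b=1}K[x]=\frac1{(K^{-1})_{bb}}. \tag{5}$$

Here $q_b$ is the squared distance from $g_b$ to the span of the other gradients. Appendix A.5 tracks the joint uncertainty about all the $q_b$ in one matrix. However a query mixes the tasks, it lowers the log-determinant of that matrix by only $O(1/\sqrt\kappa)$.

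### 6.2 Is monotonicity needed?

**Proposition 1.** *For $M\ge3$, some positive homogeneous $2$-certifiable functional cannot be located deterministically within a ratio below $2$ on $[1,3]$ with fewer than $M/2-1$ actions.*

The proof is in Appendix A.6.

## 7 CONCLUSION AND LIMITATIONS

For monotone values, knowing the Gram in advance saves at most a factor of order $k\sqrt\kappa\log(1/\epsilon)$, and sometimes it saves that much. The one-action certificate of MGDA is thus enough, by itself, to imply an accelerated algorithm.

We count actions in exact arithmetic and assume known spectral bounds. Line 4 is one quadratic program for MGDA, but it may be computationally hard for other values. The lower bounds cover deterministic policies only. Open are the randomized complexity, the best loss in $\alpha$, and an analogue of Theorem 1 for $k\ge2$.

## A PROOFS

### A.1 Proof of Theorem 1

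Let $f$ have the stated form, and let $x$ be the minimizer for $K$. Optimality gives $y^\top Kx\ge K[x]$ for all $y\in\mathcal X$. If $H\succ0$ and $Hx=Kx$, Cauchy–Schwarz gives $H[y]\ge(y^\top Hx)^2/H[x]\ge K[x]=H[x]$. Hence $f(H)=f(K)$. This direction is the argument of ParetoTrace's Proposition 2.

Conversely, let $f$ be $1$-certifiable. Since $f$ is not constant, each $K$ has a nonzero certifying query $x_K$. Scale it so that $K[x_K]=f(K)$, and let $\Pi_K$ project onto $x_K^\perp$.

We first show that $f(N)\le N[x_H]$ for all $N,H\succ0$. If $c>N[x_H]/f(H)$, then $(cH-N)[x_H]>0$. A Schur complement gives $N\preceq c(H+\tau\Pi_H)$ for large $\tau$. The matrix $H+\tau\Pi_H$ agrees with $H$ on $x_H$, so $f(N)\le cf(H)$. Letting $c$ decrease proves the claim.

Apply it to $N=Kx_Kx_K^\top K/f(K)+\tau\Pi_K$. This matrix is positive definite and agrees with $K$ on $x_K$, so $f(N)=f(K)$. Letting $\tau\downarrow0$ gives

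$$|x_K^\top Kx_H|\ge f(K)\qquad\text{for all }K,H\succ0. \tag{6}$$

Next we fix the signs. If $K/c\preceq H\preceq cK$, then $K[x_H]\le cf(H)\le c^2f(K)$. With Equation (6) this gives

$$\min_\pm K[x_H\pm x_K]\le(c^2-1)f(K).$$

So $K\mapsto\pm x_K$ is continuous into $(\mathbb R^M\setminus\{0\})/\pm$. The positive definite cone is simply connected, so the map lifts to a continuous choice of $x_K$. The function $x_K^\top Kx_H/f(K)$ is then continuous on a connected set, avoids $(-1,1)$, and equals $1$ at $H=K$. It is therefore always at least $1$.

Put $\mathcal X=\{x:x_K^\top Kx\ge f(K)\text{ for all }K\succ0\}$. This set is closed and convex, omits zero, and contains every $x_H$. For $x\in\mathcal X$, Cauchy–Schwarz gives $f(K)^2\le f(K)K[x]$, with equality at $x=x_K$. □

### A.2 The progress lemma

Let $0<a\le1$, $A\in[a,1/a]$ and $0\le\epsilon\le1$. Let $\mathcal S_0=\{0\}$ and $\mathcal S_{t+1}=\mathcal S_t+\mathcal T_t$, and let $\Pi_t$ project onto $\mathcal S_t^\perp$. Define

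$$B_t=A_{\mathcal S_t}+\Pi_t,\qquad R_t=A-A_{\mathcal S_t},\qquad \Phi_t=R_t+\epsilon A,\qquad \Psi_t=a\Pi_t+\epsilon A.$$

By Equation (2), $R_t$ is nonincreasing and

$$a\Pi_t\preceq R_t\preceq\Pi_t/a,\qquad A-B_t=R_t-\Pi_t\preceq(1-a)R_t. \tag{7}$$

Hence $B_t\succeq aA$. Both potentials are nonincreasing, and $\epsilon A\preceq\Psi_t\preceq\Phi_t\preceq(1+\epsilon)A$.

Fix a subspace $\mathcal C$. Call round $t$ *low* if some $z\ne0$ satisfies

$$A_{\mathcal C}[z]\ge(1+\epsilon)\Big(B_t[z]+\tfrac4a\operatorname{dist}(z,\mathcal T_t)^2\Big), \tag{8}$$

and *high* if some $z\neq0$ satisfies

$$(B_t)_{\mathcal T_t}[z]\ge(1+\epsilon)\Big(A[z]+\tfrac4a\operatorname{dist}(z,\mathcal C)^2\Big). \tag{9}$$

**Lemma 1** (Progress)**.** *In a low round, some nonzero $s\in\mathcal C$ has $\Phi_{t+1}[s]\le(1-a/4)\Phi_t[s]$. In a high round the same holds for $\Psi$. If $\epsilon>0$ and $\dim\mathcal C\le k$, each type of round occurs at most $(4k/a)\log(1+1/\epsilon)$ times.*

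*Proof.* **Low rounds.** Let $(1+\epsilon)s$ be the $A$-orthogonal projection of $z$ onto $\mathcal C$. It is nonzero because $A_{\mathcal C}[z]>0$, and

$$2s^\top Az-(1+\epsilon)A[s]=A_{\mathcal C}[z]/(1+\epsilon).$$

Also $\operatorname{dist}(z,\mathcal T_t)^2\ge\Pi_{t+1}[z]\ge aR_{t+1}[z]$. Equations (8) and (7) therefore give

$$A[z-s]+\epsilon A[s]+4R_{t+1}[z]\le(A-B_t)[z]\le(1-a)R_t[z].$$

Bound $A[z-s]$ below by $R_t[z-s]$ and expand. With $E=R_t-R_{t+1}\succeq0$,

$$\begin{aligned}\Phi_t[s]&\le2s^\top R_tz-aR_t[z]-4R_{t+1}[z]\\&\le\big(2s^\top Ez-aE[z]\big)+\big(2s^\top R_{t+1}z-4R_{t+1}[z]\big)\\&\le E[s]/a+R_{t+1}[s]/4.\end{aligned}$$

Since $R_{t+1}\preceq\Phi_t$, we obtain $(\Phi_t-\Phi_{t+1})[s]=E[s]\ge\frac{3a}4\Phi_t[s]$.

**High rounds.** Let $s$ be the Euclidean projection of $z$ onto $\mathcal C$, and now put $E=\Pi_t-\Pi_{t+1}$. We have $B_t\succeq\Pi_{t+1}$, and $\Pi_{t+1}$ vanishes on $\mathcal T_t$. So Equation (2) gives $(B_t)_{\mathcal T_t}[z]\le B_t[z]-\Pi_{t+1}[z]$. Equations (9) and (7) then give

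$$E[z]\ge\Psi_t[z]+\tfrac4a\|z-s\|^2.$$

As $E\preceq I$, this forces $s\ne0$. Because $\Psi_t\preceq(2/a)I$, we also have

$$E[z]\le2E[s]+2\|z-s\|^2,\qquad \Psi_t[z]\ge\tfrac12\Psi_t[s]-\tfrac2a\|z-s\|^2.$$

The three inequalities give $E[s]\ge\Psi_t[s]/4$, and $\Psi_t-\Psi_{t+1}=aE$.

**Counting.** Restrict either potential to $\mathcal C$. Its determinant never increases. In a round of the matching type, all eigenvalues of the new form relative to the old are at most $1$, and one is at most $1-a/4$. Over the whole run the determinant retains at least the fraction $(\epsilon/(1+\epsilon))^k$. The bound follows. □

### A.3 Proof of Theorem 2

If $k=0$, then $\alpha\ge16\kappa$ and the loop is never entered. Assume $k\ge1$, and put $\gamma=\sqrt{\kappa/2}$ and $a=1/\sqrt{2\kappa}$. Suppose the algorithm completes

$$n=\big\lfloor(8k/a)\log(1+1/\epsilon)\big\rfloor+1\ \le\ 13k\sqrt\kappa\log(1+1/\epsilon)$$

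rounds, with models $H_t$ and certificates $\mathcal T_t$. Each model satisfies $\frac12I\preceq H_t\preceq K+\gamma I\preceq2\kappa I$. The interval $[\frac12,8\kappa]$ has ratio $16\kappa$, so $\dim\mathcal T_t\le k$. It remains to show that the loop now stops.

Let $J\in[1,\kappa]$ be any matrix compatible with the final sketch. Put $A=(J-\frac12I)/\gamma\in[a,1/a]$. Since $J$ agrees with $K$ on every $\mathcal S_t$, we have $H_t=\frac12I+\gamma B_t$ in the notation of Appendix A.2.

Choose an $\alpha$-certificate $\mathcal C$ for $J$ on $[\frac12,8\kappa]$ of dimension at most $k$. Let $[\ell_J,u_J]$ be the range of $f$ that it leaves. Let $[\ell_t,u_t]$ be the range that $\mathcal T_t$ leaves for $H_t$.

For $X\in[\frac12,2\kappa]$ and a subspace $\mathcal U$, Equations (2) and (3) show that the extreme completions on $[\frac12,8\kappa]$ satisfy

$$X^-[z]=\tfrac12\|z\|^2+(X-\tfrac12I)_{\mathcal U}[z],$$
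$$X^+[z]\ge\tfrac12\|z\|^2+(X-\tfrac12I)[z]+4\kappa\operatorname{dist}(z,\mathcal U)^2.$$

If $f(X)\ge(1+\epsilon)f(Y)$, then $X[z]\ge(1+\epsilon)Y[z]$ for some $z\ne0$. Otherwise $X\preceq cY$ with $c<1+\epsilon$, which contradicts monotonicity and homogeneity.

Apply this to the least completion of $J$ on $\mathcal C$ and the greatest completion of $H_t$ on $\mathcal T_t$, and then with the roles exchanged. Drop the terms $\frac12\|z\|^2$, divide by $\gamma$, and use $4\kappa/\gamma=4/a$. We obtain

$$\ell_J\ge(1+\epsilon)u_t\ \Rightarrow\ t\text{ is low for }J,\qquad \ell_t\ge(1+\epsilon)u_J\ \Rightarrow\ t\text{ is high for }J.$$

Now let $K^\pm$ be the extreme completions of the final sketch on $[1,\kappa]$. By Lemma 1 and the choice of $n$, some round $t$ is neither low for $K^+$ nor high for $K^-$. Hence

$$\begin{aligned}f(K^+)&\le\alpha\,\ell_{K^+}<\alpha(1+\epsilon)u_t\le\alpha^2(1+\epsilon)\ell_t\\&<\alpha^2(1+\epsilon)^2u_{K^-}\le\alpha^3(1+\epsilon)^2f(K^-).\qquad\square\end{aligned}$$

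### A.4 Proof of Theorem 3

Use Appendix A.2 with $a=\kappa^{-1/2}$, $A=aK$ and $\epsilon=0$, so that $B_t=aH_t$. Write $s=\lambda(A)$ and $x=\lambda(B_t)$, with $\mathcal C=\operatorname{span}(s)$ and $\mathcal T_t=\operatorname{span}(x)$. Common descent makes $\beta=x^\top As$ and $\beta'=s^\top B_tx$ positive. We claim

$$\beta\beta'\ge A[s]\,B_t[x]. \tag{10}$$

This has the form of the two-observation test for homothetic demand (Varian, 1983).

If $x=s$, Equation (10) is an equality. Otherwise put $\Omega=[s,x]$ and $Y=[As,(\beta/\beta')B_tx]$. Then $W=\Omega^\top Y$ is symmetric, and it is positive definite if Equation (10) fails. In that case, adding the projector onto $\operatorname{range}(\Omega)^\perp$ to $YW^{-1}Y^\top$ gives a positive definite matrix. It agrees with $A$ on $s$ and with a positive multiple of $B_t$ on $x$. The rule would return both $s$ and $x$ there, a contradiction.

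So $\beta^2$ or $\beta'^2$ is at least $A[s]B_t[x]$. The first case is Equation (8) with $z=x$, and the second is Equation (9) with $z=s$. At least half of the first $t$ rounds share a type. Lemma 1 and $\Psi_t\preceq\Phi_t$ give

$$a\|\Pi_ts\|^2\le e^{-at/8}A[s].$$

Write $x=cs+d$ with $c=\beta/A[s]>0$, so that $d^\top As=0$. Equation (10) says $d^\top B_tx\le0$. Therefore

$$aA[d]\le B_t[d]\le c\,d^\top(A-B_t)s\le c\,a^{-3/2}A[d]^{1/2}\|\Pi_ts\|.$$

The last step uses $\|d\|^2\le A[d]/a$ and $\|(R_t-\Pi_t)s\|\le\|\Pi_ts\|/a$. Finally,

$$\tan\vartheta_t=\frac{A[d]^{1/2}}{c\,A[s]^{1/2}}\le a^{-3}e^{-at/16}.\qquad\square$$

### A.5 Proof of Theorem 4

Take $f$ from Equation (5), with $p=\lfloor k/2\rfloor$ if $k\ge32$ and $p=1$ otherwise. One action determines each $q_b$, by Theorem 1. Determining an optimal row and one maximal entry in every other row determines $f$. This takes $2p-1\le k$ actions. Put

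$$n=p^2,\qquad\delta=64\epsilon\le2^{-16},\qquad\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\ge\frac12,\qquad T=\Big\lfloor\frac{n\log(1/\delta)}{256\log\rho^{-2}}\Big\rfloor.$$

We have $4/\sqrt\kappa\le\log\rho^{-2}\le6/\sqrt\kappa$ and $\log(1/\delta)\ge\frac12\log(1/\epsilon)$. It therefore suffices to defeat every deterministic policy that makes $T$ queries.

**The adversary's matrices.** The adversary keeps a matrix $V$, a used subspace $\mathcal N$, and an $n$-dimensional frontier $\mathcal F\subseteq\mathcal N$. Initially $V=0$ and $\mathcal F=\mathcal N=\operatorname{span}(e_1,\dots,e_n)$. A *move* $(w,\sigma)$ takes a unit vector $w\in\mathcal F$ and $\sigma\in(0,1]$. It picks a unit vector $w'\perp\mathcal N$ and sets

$$V\leftarrow V+\sigma w'w^\top,\qquad\mathcal F\leftarrow(\mathcal F\cap w^\perp)+\operatorname{span}(w'),\qquad\mathcal N\leftarrow\mathcal N+\operatorname{span}(w').$$

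The vectors $w$ of successive moves are orthonormal, and so are the vectors $w'$. Thus $\|V\|\le1$, and at all times

$$K=(1-\rho)^{-2}(I-\rho V)(I-\rho V)^\top\in[1,\kappa].$$

**Answering a query.** Given $v$, add it to $\mathcal N$. If its projection onto $\mathcal F$ is nonzero, make the move $(w,1)$ with $w$ along that projection. Return $Kv$.

Now $v$ is orthogonal to $\mathcal F$, and hence to every later $w$ and $w'$. Also $V^\top v$ lies in the span of the $w$'s already used. Later moves therefore change none of $Vv$, $V^\top v$ and $VV^\top v$. The answer stays correct.

**The effect of a move.** Let $X=(I-\rho V)^{-1}[e_1,\dots,e_n]$ and $F=X^\top P_{\mathcal F}X$, where $P_{\mathcal F}$ projects onto the frontier. Let $\Gamma$ be an auxiliary matrix. Initially $F=I$ and $\Gamma=0$. With $u=X^\top w$, a move acts as

$$X\leftarrow X+\rho\sigma w'u^\top,\qquad F\leftarrow F-(1-\rho^2\sigma^2)uu^\top,\qquad\Gamma\leftarrow\Gamma+(1-\sigma^2)uu^\top.$$

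The first update follows by substitution, since the updated $V$ annihilates $w'$. It keeps the columns of $X$ in $\mathcal N$ and implies the second. The third defines $\Gamma$. Together they preserve

$$(1-\rho^2)X^\top X+\rho^2(F+\Gamma)=I.$$

Since $(K^{-1})_{bb}=(1-\rho)^2(X^\top X)_{bb}$ for $b\le n$, it follows that

$$f(K)=\frac{\sqrt\kappa}{1-\rho^2h},\qquad h=\min_i\max_j\,(F+\Gamma)_{(i,j),(i,j)}. \tag{11}$$

While $F$ is invertible, $P_{\mathcal F}X$ is a bijection onto $\mathcal F$. As $w$ varies, $u$ then ranges over all vectors with $F^{-1}[u]=1$. This has two consequences. A move multiplies $\det F$ by $\rho^2\sigma^2$, so $F$ stays invertible. And if $0<F^{-1}[g]<1$, some move with $\sigma^2=1-F^{-1}[g]$ adds exactly $gg^\top$ to $\Gamma$.

**Rescuing rows.** Suppose $p\ge16$. Put $Z=\delta(F+\delta I)^{-1}$, so $0\prec Z\prec I$. Each move adds to $Z$ a positive semidefinite rank-one matrix, whose trace is thus at most $1$. The *load* of a grid row is the sum of its $p$ diagonal entries of $Z$. Loads start below $p/4$ and never decrease.

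After each query, while some unrescued row has load at least $p/4$, the adversary *rescues* it. It picks an entry $b$ of that row with $Z_{bb}\le\frac12$ and adds $gg^\top$ to $\Gamma$, where $g=\sqrt\delta\,(I-Z)e_b$. This vector satisfies

$$F^{-1}[g]=\delta\,\big(F(F+\delta I)^{-2}\big)_{bb}\le\tfrac14,\qquad g_b^2\ge\delta/4,\qquad\|g\|^2\le\delta.$$

In particular, a rescue multiplies $\det F$ by at least $3\rho^2/4>e^{-2}$.

We show by induction that at most $p/16$ rescues occur and that $b$ always exists. Suppose at most $p/16$ have occurred so far. Then

$$\log(1/\det F)\le n\log(1/\delta)/256+p/8.$$

Each eigenvalue $d\in(0,1]$ of $F$ satisfies

$$\frac{\delta}{d+\delta}\le\sqrt\delta+\frac{2\log(1/d)}{\log(1/\delta)},$$

by the first term if $d\ge\sqrt\delta$ and by the second otherwise. Summing, and using $p\le n/16$ and $\log(1/\delta)>11$, gives

$$\operatorname{tr}Z\le n/256+n/128+n/256=n/64.$$

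So at most $p/16$ rows have load at least $p/4$. These include every rescued row and any row about to be rescued, which keeps the count at most $p/16$.

A row about to be rescued had load below $p/4$ before the current query. At most $1+p/16$ moves have occurred since. Its load is thus at most $p/2$, and $b$ exists.

**Two endings.** Let $K$ be the matrix after the last query and its rescues. Every rescued row has an entry with $\Gamma_{bb}\ge\delta/4$. Every other row has an entry with $Z_{bb}<\frac14$. There $F_{bb}\ge3\delta/4$, because $F\succeq\delta(I-Z)$. Hence $h\ge\delta/4$. When $p=1$ we make no rescues, and $h=F\ge\rho^{2T}\ge\delta$ directly.

For the second ending, continue with moves $(w,1)$ along an orthonormal basis of $\mathcal F$. One such sweep multiplies $F$ by $\rho^2$ and leaves $\Gamma$ unchanged. After $m=\lceil\log(16/\delta)/\log\rho^{-2}\rceil$ sweeps we reach a matrix $K'$ with $F\preceq(\delta/16)I$. Since $\operatorname{tr}\Gamma\le p\delta/16$, some row has all $\Gamma_{bb}\le\delta/16$. So $K'$ has $h'\le\delta/8$.

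Both matrices lie in $[1,\kappa]$ and reproduce every answer. By Equation (11),

$$f(K)/f(K')\ge1+\rho^2(h-h')\ge1+\delta/32>1+\epsilon.$$

The construction uses at most $n+2T+p+nm=O(k^2\sqrt\kappa\log(1/\epsilon))$ dimensions, which fixes $c'$. □

### A.6 Proof of Proposition 1

Let $f(K)=2K_{11}$ if $e_2\in\operatorname{range}(K-K_{11}I)$, and $f(K)=K_{11}$ otherwise. A certificate consists of $e_1$ and one more vector $x$. Either $(K-K_{11}I)x=e_2$, or $x$ is a null vector of $K-K_{11}I$ with $x_2\ne0$.

Put $w_1=e_2$. On query $v_t$, choose a unit vector $w_{t+1}$ orthogonal to $e_1$, to the earlier $w_j$, and to all queries so far. Answer with

$$K=2I+\tfrac12\sum_{j\le t}\big(w_jw_{j+1}^\top+w_{j+1}w_j^\top\big)\in[1,3].$$

Extending this path in the same way changes no earlier answer. After $T$ queries there is room for one more vertex whenever $M\ge2T+3$.

The adjacency matrix of a path with an even number of vertices is invertible. With an odd number it has the null vector $(1,0,-1,0,\dots)$. The two paths therefore give the values $4$ and $2$ on the same transcript. □
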